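# On the Limits of Completeness in Lifted Temporal Inference: A Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Static lifted inference is complete for the two-variable fragment $FO^2$. For temporal inference, Gehrke proves that the lifted dynamic junction tree algorithm is complete for a subclass $TFO^2$, and conjectures that no algorithm exploiting temporal conditional independences covers all of $FO^2$. We determine how far completeness extends. Every two-variable temporal structure is *flat*, *nested*, or *crossed*. On domains of size $n$, the optimal worst-case cost of one exact filtering step is then polynomial, $2^{\Theta(n\log n)}$, or $2^{\Theta(n^2)}$, respectively. The flat models strictly contain $TFO^2$ and form the largest structurally defined class that has a complete algorithm. The lower bounds need no complexity assumption, allow non-linear messages, and prove the conjecture. Moreover, every structure that is not flat has a fixed model for which inference is #P-hard when the horizon is part of the input.

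## 1 Introduction

A lifted algorithm is complete for a class of models if it answers queries on each of them in time polynomial in the domain size. A temporal algorithm should also process a stream of observations at a cost per step that does not grow with time. Gehrke [8] shows that the lifted dynamic junction tree algorithm (LDJT) achieves both for $TFO^2$, in which the inter-slice factors take their binary variables from at most one time slice. This excludes every relation that depends directly on its own previous value. In this paper, we identify exactly which of the excluded structures can be lifted, and what the others cost.

Poole introduces lifted variable elimination (LVE) [16], and Milch et al. add counting formulas [14]. Van den Broeck [20] and Taghipour et al. [18] prove completeness for $FO^2$, and Braun transfers it to the lifted junction tree algorithm (LJT) [4]. Beame et al. prove hardness for three variables [1], and Kuang et al. for two variables with axioms on two relations [12]. For temporal models, Gehrke et al. lift Murphy's interface algorithm [15] to obtain LDJT [9], and approximately restore symmetries that evidence breaks [10]. Lüdtke and Kirste filter over multisets of entities [13]. To our knowledge, the result for $TFO^2$ is the best completeness theorem for two-variable temporal models. The accompanying negative result in [8] concerns only the operators of LDJT, and its extension to other algorithms is left as a conjecture.

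We classify all two-variable temporal structures. Specifically, we contribute

1. an extension of LDJT that is complete for the flat models, a strict superclass of $TFO^2$;
2. unconditional lower bounds on the temporal message for every other structure, which prove the conjecture;
3. algorithms that match these bounds up to a constant factor in the exponent; and
4. hardness results that also cover algorithms that unroll the model.

| Structure | Optimal worst-case cost per step | Inference with $n$ and horizon as input |
|---|---|---|
| flat | $n^{O(1)}$ | polynomial time |
| nested | $2^{\Theta(n\log n)}$ | #P-hard |
| crossed | $2^{\Theta(n^2)}$ | #P-hard |

A structure fixes the arguments of the factors. The upper bounds hold for all ranges and potentials, and the lower bounds hold for a suitable fixed choice. The lower bounds use only evidence that treats all objects alike.

Our algorithm combines known operations: eliminating binary variables pair by pair [18], counting [14], and decomposing along a logical variable [11]. Counting several logical variables at once is suggested in [17, Sec. 6.7] and [8]. Bounding memory by the rank of a Hankel matrix is classical for linear representations [5, 7], and a related bound exists for differentiable filters [6]. The use of a linear-time counting machine follows [1].

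In the following, we recall temporal models and formalise algorithms that pass temporal messages. We then derive the three kinds of structure from an example. Afterwards, we prove the completeness results and analyse the complexity, including comparisons with LJT and the interface algorithm.

## 2 Preliminaries

### 2.1 Parameterised Probabilistic Models

A *parameterised random variable* (PRV) consists of a name with a finite range and a tuple of logical variables. A *parfactor* $\phi(A^1,\dots,A^k)$ maps the values of its argument PRVs to non-negative potentials. A set of parfactors represents the normalised product of all their groundings. In $FO^2$, each parfactor has at most two logical variables, so PRVs are nullary, unary, or binary.

We use the usual shattered normal form [18]:

- Domains are pairwise disjoint and have at least two constants. The largest has size $n$.
- Each argument position of a name has a fixed domain.
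- No PRV contains a constant or repeats a logical variable.
- Two logical variables of a parfactor that share a domain are constrained to differ. There are no other constraints.

Named constants and diagonals such as $M(X,X)$ are thus split off into PRVs of lower arity. Both $M(X,Y)$ and $M(Y,X)$ may occur.

### 2.2 Temporal Models and Their Structure

A *temporal model* is a pair $G=(G_0,G_\to)$. Each parfactor of $G_\to$ is either intra-slice, with all arguments in slice $t$, or inter-slice, with arguments in slices $t-1$ and $t$. Unrolling to horizon $T$ takes $G_0$ on slice $0$ and one copy of $G_\to$ for each step $t=1,\dots,T$.

The model $G_0$ may contain priors on single PRVs and parfactors on the intra-slice argument lists, with its own potentials. Any two-variable $G_0$ has this form after constant intra-slice parfactors are added to $G_\to$. The *structure* of $G$ is then the set of argument lists of $G_\to$. It does not include ranges or potentials.

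A query asks for $P(Q_\pi\mid E_{0:t})$, where $Q$ is a ground PRV and the model is unrolled to $\max(\pi,t)$. It is a *filtering* query if $\pi=t$. Otherwise, it is a hindsight or prediction query with *lag* $|\pi-t|$. Evidence always has positive probability.

As in [8], evidence has to be liftable. We take this to mean that each domain is divided into at most $c$ *groups*, fixed over time, and that every $E_t$ is invariant under permutations within groups. Evidence is *uniform* if $c=1$. Constants in asymptotic bounds may depend on $G$ and $c$.

### 2.3 Query Answering with Temporal Messages

The conjecture in [8] does not define what it means to use temporal conditional independences. We use the following definition, which requires that the past is replaced by a message.

**Definition 1.** Fix a model, its domains, and its groups. A *filter* of *size* $s$ has an initial message $\mu_{-1}\in\mathbb R^s$ and, for each possible evidence set of one step, a finite computation tree. The tree for $E_t$ maps $\mu_{t-1}$ to $\mu_t\in\mathbb R^s$ and to the answers to all filtering queries at step $t$. It may use real constants, arithmetic operations, roots, and comparisons. The *cost* of the filter is $s$ plus the largest depth of a tree.

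A temporal algorithm is *complete* for a class if, for every model in the class and every $c$, it yields filters of cost $n^{O(1)}$.

A message may hold a time counter, a set of parfactors, or any other encoding of the past. In particular, LDJT and the interface algorithm yield filters.

## 3 Temporal Strands and Lifted Solutions

We start with the model on which LDJT grounds and then derive a general pattern.

**Example 1.** The running example of [8] has the parfactors
$$g^0=\phi^0(M_t(X,Y),N_t,O_t(Y)),\qquad g^1=\phi^1(L_t(X),N_t,O_t(Y)),$$
$$g^i=\phi^i(M_{t-1}(X,Y),L_{t-1}(X),M_t(X,Y)).$$
For each pair $(x,y)$, the variables $M_t(x,y)$ form an unbounded chain. The chain can record information about both $L(x)$ and $O(y)$.

Given a structure, ground $G_\to$ for all $t\in\mathbb Z$. A *variable* is a ground PRV with a time index. Let $\Gamma$ be the graph in which two variables are adjacent if they share a ground factor. Time shifts and permutations within domains are automorphisms of $\Gamma$. Together, they act transitively on the variables of each name and on the groundings of each parfactor.

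**Definition 2.** A *strand* is a connected component of the subgraph of $\Gamma$ induced by the binary variables. All variables of a strand mention the same two constants. A strand *touches* the unary variables adjacent to it. A unary variable $U_t(x)$ is *coupled* if $\Gamma$ connects it to a variable that does not mention $x$. A structure, and any model with that structure, is

- *flat* if no infinite strand touches a coupled variable;
- *crossed* if some infinite strand touches unary variables of both its constants;
- *nested* otherwise.

A crossed structure is not flat, because the strand connects the two unary variables. The classification does not depend on domain sizes. Indeed, a strand involves two constants, and a shortest walk witnessing that $U_t(x)$ is coupled uses only factors with $x$ and at most one other constant.

**Lemma 1.** *Let $b$ be the number of binary names. A finite strand lies within $b$ consecutive slices. An infinite strand is invariant under a time shift by some $p\ge1$.*

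*Proof.* Suppose a strand contains two variables of the same name in different slices. A non-zero shift, possibly combined with swapping the two constants, maps one to the other and hence preserves the strand. Its square is a pure non-zero shift, so the strand is infinite and has the claimed invariance. Otherwise, each name occurs in at most one slice. The strand then meets at most $b$ slices, which are consecutive by connectivity. ∎

By transitivity, being coupled depends only on the name of a variable. The same holds for lying in an infinite strand. We call a binary PRV *persistent* if its strands are infinite, and *transient* otherwise.

**Example 2.** Example 1 is crossed. Deleting $O_t(Y)$ from $g^0$ makes it nested. Deleting $L_{t-1}(X)$ from $g^i$ as well makes it flat, although $M$ still depends on its previous value and interacts with all other PRVs through $N$. The parfactor $g^i$ alone is flat because $L$ is then not coupled. The parfactor $\phi(M_{t-1}(X,Y),M'_t(X,Y),L_t(X),O_t(Y))$ alone is flat because its strands are finite.

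None of these flat structures is in $TFO^2$. Conversely, every strand of a model in $TFO^2$ lies in one slice. Hence, the flat models strictly contain $TFO^2$.

We now show that every other structure can run a weighted automaton on each pair of constants. Consider four words of a common length $H$ over finite alphabets: an *input* word $e$, a *global* word $u$, a *row* word $v$, and a *column* word $w$. Each alphabet has a default letter. A *series* is a function
$$f(e,u,v,w)=\lambda^{\top}A_{z_1}\cdots A_{z_H}\,\rho,\qquad z_i=(e_i,u_i,v_i,w_i),$$
with non-negative integer vectors and matrices. Indicators of regular languages and letter counts are series, and series are closed under pointwise sums and products [2].

Fix a structure that is not flat. Fix an infinite strand on constants $x,y$ that touches a coupled variable of $x$ and, in the crossed case, a unary variable of $y$. Let all domains have size $n\ge3$. A *pair* is a tuple $(x',y')$ of distinct constants from the domains of $x$ and $y$. Define
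$$Z_f(e)=\sum_u\ \sum_{(v_{x'})_{x'}}\ \sum_{(w_{y'})_{y'}}\ \prod_{(x',y')}f(e,u,v_{x'},w_{y'}).$$
If the column alphabet has only one letter, we omit $w$. In that case,
$$Z_f(e)=\sum_u\Big(\sum_v f(e,u,v)^m\Big)^n,\tag{1}$$
where $m\in\{n-1,n\}$ is the number of partners of each $x'$. For a nested structure, only these series are *admissible*. For a crossed structure, all series are admissible.

**Lemma 2.** *Let $f_0,f_1$ be admissible series over the same alphabets. There are a model with the given structure and integer potentials, a period $\tau$, a ground PRV $Q$, and disjoint sets $S_0,S_1$ of its values with the following property. For all $n\ge3$ and all input words $e$ of length $H$ with $Z_{f_0}(e)>0$,*
$$\frac{P(Q_T\in S_1\mid E_{0:T})}{P(Q_T\in S_0\mid E_{0:T})}=\frac{Z_{f_1}(e)}{Z_{f_0}(e)},\qquad T=\tau(H+1),\tag{2}$$
*and the two probabilities sum to one. The evidence is uniform and spells $e$ followed by an end marker: $E_0$ is empty, and the evidence in steps $\tau(i-1)+1,\dots,\tau i$ depends only on the $i$-th letter.*

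*If the input alphabet has one letter, there is also a model satisfying (2) without evidence.*

*Proof.* **One automaton.** Take the direct sum of the two automata, with initial vector $\lambda=(\lambda_0,\lambda_1)$. Add states $q_0,q_1$ with initial weight zero and no outgoing transitions. Add an input letter $\diamond$ and global letters $\diamond_0,\diamond_1$. On $(\diamond,\diamond_j)$ with default row and column letters, each state $q$ of automaton $j$ moves to $q_j$ with weight $\rho_j(q)$. All other transitions involving new letters have weight zero.

**Walks.** Let $B_0$ be a variable of the strand adjacent to the coupled variable, which we write as $U(x)$. Shift time so that $B_0$ is in slice $0$. By Lemma 1, the strand contains a walk $\omega$ from $B_0$ to its shift $B_p$. Concatenating the shifts of $\omega$ gives a two-way infinite walk $\Omega$. The *junction* at $jp$ is the position where the copy starting in $B_{jp}$ begins.

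Choose four walks from $B_0$, called *wires*:

- The row wire goes to $U(x)$.
- The column wire stays in the strand until its last step, which leads to a unary variable of $y$. It is omitted in the nested case.
- The global wire goes to $U(x)$ and continues until it first reaches a variable that does not mention $x$.
- The input wire follows the strand to some $B_{-jp}$ and ends in the corresponding shift of $U(x)$. We choose $j$ so that this end lies in an earlier slice than all variables on the other wires.

Choose a multiple $\tau$ of $2p$ such that $\omega$ and the wires lie strictly between slices $-\tau/2$ and $\tau/2$. *Round* $i$ consists of the junction at $\tau(i-\frac12)$ and the wires shifted to it. It lies strictly between slices $\tau(i-1)$ and $\tau i$.

**A periodic model.** For now, let ranges and potentials depend on the *phase* $t\bmod\tau$. Start with singleton ranges and potentials equal to one.

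Giving a position of a walk a *register* means adding a new coordinate to the range of the name at that position, in that phase. Corresponding positions in different periods use the same coordinate. All other positions use different coordinates, even if they visit the same variable. *Linking* two consecutive positions means multiplying a parfactor that joins them, in the relevant phase, by the indicator that their registers agree. Since potentials are shared, a link acts on exactly the images of that step under permutations of constants and shifts by multiples of $\tau$.

Give each position of a wire a register for a letter of its alphabet. Give each position of $\Omega$ a register for an automaton state, except that the junction of a round gets an incoming and an outgoing one. Link consecutive positions. At the junction of a round, multiply one parfactor containing its variable by $A_z(q_{\rm in},q_{\rm out})$, where $z$ is read from the first registers of the wires. This parfactor has exactly one grounding per pair. Finally, place the prior $\lambda$ on the register at the last visit of $\Omega$ to slice $0$.

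**Evaluation.** Unrolling to $T$ retains exactly rounds $1,\dots,H+1$. In each round, the row wires carry one free letter per $x'$, and the column wires one free letter per $y'$. The end of the input wire has no other register. Observing the same value on all its instances is uniform evidence and fixes the input letter.

All images of the global wire in a round carry the same letter. To see this, note that its last variable mentions at most one constant $y^*\ne x$. As $n\ge3$, any $x',x''$ are the images of $x$ under two permutations that agree on $y^*$. The corresponding wires share their last register, so the registers at $U(x')$ and $U(x'')$ agree. Every image passes through one of these registers.

Now consider the segment of $\Omega$ from its last visit to slice $0$ to its first visit to slice $T$. Its interior lies in slices $1,\dots,T-1$, so all its links are present. By the choice of $\tau$, it contains the junctions of rounds $1,\dots,H+1$ in order. State registers outside the segment are subject only to equalities along $\Omega$, so they contribute a positive constant factor.

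Different pairs use disjoint state registers. Given the letters, each pair therefore runs its own copy of the automaton. If the last global letter is $\diamond_j$, all copies end in $q_j$, and the total weight is $Z_{f_j}(e)$ times the constant. Let $Q_T$ be the last variable of the segment, and let $S_j$ contain the values in which its register is $q_j$. By periodicity, $Q$ and $S_j$ do not depend on $H$. This proves (2), and no other final state is possible.

For the variant without evidence, omit the input letters and the input wire. The final state is still $q_j$ exactly when the last global letter is $\diamond_j$, so (2) holds.

**Stationarity.** Give each name the disjoint union of its $\tau$ ranges, so that each value specifies a phase. A parfactor uses its potential for phase $j$ if its arguments in slice $t$ have phase $j$ and those in slice $t-1$ have phase $j-1$. Otherwise, it is zero. Priors force phase $0$ in slice $0$.

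In every connected component of the unrolled model that meets slice $0$, all phases are then correct. These components contain the query and the evidence. The other components are independent of them and have positive weight, as is seen by assigning the correct phases. Hence, the probabilities in (2) are unchanged. ∎

## 4 Completeness

We begin with the negative results and then give algorithms that match them. The first step bounds the size of an arbitrary filter by a matrix rank.

**Lemma 3.** *Let $f$ be an admissible series whose global alphabet has one letter. There is a model with the given structure such that, for all $n\ge3$, every filter for uniform evidence has size at least the rank of*
$$K=\big(Z_f(aa')\big)_{a,a'},$$
*where $a,a'$ range over non-empty input words.*

*Proof.* Add a separator $\#$ to the input alphabet and use the global alphabet $\{0,1\}$. On input $a^{(1)}\#\cdots a^{(l)}\#a'$, require that $u$ is $1$ exactly on $a'$ and on one block $a^{(i)}$. Require also that $v,w$ have default letters wherever $u$ is $0$. These conditions are regular.

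Let $f_1$ be their indicator times the value of $f$ on the positions where $u$ is $1$. This is a series, since identity matrices skip the other positions. Let $f_0$ be the indicator that $u,v,w$ consist of default letters. Then
$$Z_{f_1}=\sum_i Z_f(a^{(i)}a'),\qquad Z_{f_0}=1.$$
Take the model of Lemma 2 and a filter of size $s$.

Let $a_1,\dots,a_r$ and $a'_1,\dots,a'_r$ index an invertible submatrix $K'$ of $K$. For a message $\mu$, let $\theta_j(\mu)$ be the ratio (2) that the filter reports after starting from $\mu$ and reading the evidence for $a'_j\diamond$. Each $\theta_j$ is computed by a finite tree, so $\theta=(\theta_1,\dots,\theta_r)$ is a semialgebraic map on a subset of $\mathbb R^s$.

For a vector $\kappa$ of $r$ positive integers, feed the filter a list containing $\kappa_i$ copies of $a_i\#$ for each $i$. The resulting message satisfies $\theta(\mu)=\kappa K'$.

Semialgebraic maps do not increase dimension, and a semialgebraic subset of $\mathbb R^r$ of dimension below $r$ lies in the zero set of a non-zero polynomial [3, Secs. 2.2 and 2.8]. If $s<r$, some non-zero polynomial $\psi$ thus vanishes on the image of $\theta$. Then $\psi(\kappa K')$ is a non-zero polynomial in $\kappa$ that vanishes at all positive integer points, which is impossible. ∎

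**Theorem 4.** *Every nested structure has a model whose filters need size at least $(n/2)^n$. Every crossed structure has a model whose filters need size at least $2^{\lfloor n/2\rfloor^2}-1$. Both bounds hold for uniform evidence whenever all domains have size $n\ge3$.*

*Proof.* In both cases, we use separate *past* and *future* copies of the input letters for $a$ and $a'$. Row and column words are binary and mark positions.

**Nested structures.** Write a vector $\xi$ of three positive integers as the record $\mathtt 1^{\xi_1}\mathtt 2^{\xi_2}\mathtt 3^{\xi_3}$, followed by a delimiter. Let $a,a'$ be non-empty lists of records. Let $f$ vanish unless $v$ marks exactly one past record $\xi$ and one future record $\eta$. In that case, let $f=\langle\xi,\eta\rangle$. This is a regular indicator times a sum of products of letter counts, and hence a series. By (1),
$$Z_f(aa')=\Big(\sum_{\xi\in a}\sum_{\eta\in a'}\langle\xi,\eta\rangle^m\Big)^n=\big\langle\Phi(a)^{\otimes n},\Phi(a')^{\otimes n}\big\rangle,\qquad \Phi(a)=\sum_{\xi\in a}\xi^{\otimes m}.$$
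This is a Gram matrix, so its rank is the dimension of the span of the tensors $\Phi(a)^{\otimes n}$.

The tensors $\xi^{\otimes m}$ span the space $V=\mathrm{Sym}^m\mathbb R^3$ of symmetric tensors. Indeed, a linear functional vanishing on them is a form of degree $m$ that vanishes at all positive integer points. Hence, the values $\Phi(a)$ include all positive integer combinations of a basis of $V$. By the same argument, the tensors $\Phi(a)^{\otimes n}$ span $\mathrm{Sym}^nV$. With $D=\dim V=\binom{m+2}{2}\ge n^2/2$, the rank is
$$\binom{n+D-1}{n}\ge(D/n)^n\ge(n/2)^n.$$

**Crossed structures.** Let $k=\lfloor n/2\rfloor$. A *sweep* consists of slots $R_1,C_1,\dots,R_k,C_k$ in this order, followed by a delimiter. A slot is a non-empty run of one letter. The letter states whether the slot is an $R$-slot or a $C$-slot, and whether it is flagged. For a non-empty set $A\subseteq\{1,\dots,k\}^2$, an *$A$-word* has one sweep for each $(i,j)\in A$, in lexicographic order. In that sweep, exactly $R_i$ and $C_j$ are flagged. Slot lengths are arbitrary.

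Let $f$ be the indicator of the following regular conditions.

1. In every sweep, $v$ marks exactly one position, which is in an $R$-slot, and $w$ marks exactly one position, which is in a $C$-slot.
2. The two marks occur in the same order in all sweeps.
3. Both marks are flagged in some past sweep if and only if both are flagged in some future sweep.

Let $a$ be a past $A$-word and $a'$ a future $A'$-word. The conditions depend only on the slots that contain the marks. Therefore, $Z_f(aa')$ is a polynomial in the slot lengths, of degree at most $n$ in each.

Put $n_1=\dots=n_{k-1}=2$ and $n_k=n-2(k-1)\ge2$. Consider the monomial in which the lengths of $R_i$ and $C_i$ have exponent $n_i$ in every sweep. Its coefficient counts the valid choices of slots in which each $R_i$ and each $C_i$ is chosen by exactly $n_i$ constants.

In such a choice, a constant $x'$ in $R_i$ is preceded by $n_1+\dots+n_{i-1}$ partners, or by one fewer if $x'$ itself is among the preceding column constants. As every $n_i\ge2$, this number determines $i$. By condition 2, $x'$ therefore chooses the same index in all sweeps. The same argument applies to each $y'$.

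Every combination $(R_i,C_j)$ is occupied by some pair of distinct constants, so condition 3 forces $A=A'$. Conversely, if $A=A'$, repeating one choice in all sweeps is valid. The coefficient is thus positive if $A=A'$ and zero otherwise.

By interpolation, this coefficient is extracted by one linear combination of the rows for $A$-words and one linear combination of the columns for $A'$-words. These combinations depend only on $A$ and on $A'$, respectively. They turn $K$ into a positive diagonal matrix of order $2^{k^2}-1$.

Lemma 3 now gives both bounds. ∎

**Corollary 5.** *No algorithm that yields filters is complete for $FO^2$. Thus, Conjecture 1 of [8] holds in the sense of Definition 1.*

We turn to the positive result. The algorithm, which we call LDJT⁺, keeps the forward recursion of LDJT but changes its message. It sums out finite strands with a bounded delay and counts the remaining variables.

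**Theorem 6.** *LDJT⁺ is complete for flat models. Its cost is $2^{O(n\log n)}$ on nested models and $2^{O(n^2)}$ on crossed models.*

*Proof.* Treat observations as indicator factors, and let $Z_t$ be the total weight of the model unrolled to $t$. It suffices to maintain $Z_t$. For each of the $O(n^2)$ possible query terms, we run a copy in which its constants form singleton groups. Each answer is then the quotient of $Z_t$ with and without one additional liftable observation.

**Summing out transient variables.** Call all other variables *kept*. Let the *window* $W_t$ contain the kept variables of slices $t-b-1,\dots,t$, with a dummy value for negative slices.

A *piece* is a connected component of the transient variables in the unrolled model. By Lemma 1, it spans at most $b$ slices. Each factor meets at most one piece, and such a factor has no persistent variable. Hence, pieces can be summed out separately. Each leaves a factor on nullary variables and on unary variables of its two constants.

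A piece whose last slice is $t-1$ has the same variables and factors for every horizon $T\ge t$, and leaves a factor on $W_t$. Let $F_t$ be the product of these resulting factors and of the factors of step $t$ without transient variables. For horizon $T$, let $F'_T$ be the product of the factors left by pieces that meet slice $T$. Then
$$Z_T=\sum F_0F_1\cdots F_T\,F'_T,$$
where the sum runs over the kept variables. Both $F_t$ and $F'_t$ are functions of $W_t$ that can be evaluated with $O(n^2)$ operations. They are determined by the last $b+2$ evidence sets and by $\min(t,b+2)$, which we store in the message.

**Counting.** A *scheme* partitions the kept ground PRVs, without time indices, into lists of bounded length, called *units*. It also partitions the units into *bins*, such that the units of a bin have the same list of names. The *type* of a unit is the tuple of its values in the window. A *profile* $h$ gives the histogram of types in each bin. A scheme is *valid* if $F_t$ and $F'_t$ depend only on the profile.

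For a valid scheme, let $\alpha_t(h)$ be the sum of $F_0\cdots F_t$ over all assignments to the kept variables up to slice $t$ that have profile $h$ in $W_t$. Start with weight one on the dummy profile. Let $\bar\alpha_{t-1}$ be the marginal of $\alpha_{t-1}$ obtained by dropping the oldest slice from all types. Let $h^-$ arise from $h$ by dropping the newest slice. Writing $h!$ for the product of the factorials of all entries, we have
$$\alpha_t(h)=F_t(h)\,\frac{h^-!}{h!}\,\bar\alpha_{t-1}(h^-),\qquad Z_t=\sum_h\alpha_t(h)F'_t(h).\tag{3}$$
Indeed, units are disjoint, so the product of multinomial coefficients $h^-!/h!$ counts the extensions of any assignment with profile $h^-$ to one with profile $h$. One step thus costs $n^{O(1)}$ times the number of profiles. Each bin has $n^{O(1)}$ histograms. It remains to choose a scheme in each case.

**Crossed models.** Make each kept ground PRV its own unit and bin. This scheme is valid and has $2^{O(n^2)}$ profiles.

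**Nested models.** If an infinite strand touches a unary variable of $x$, call $x$ its *owner*. As the structure is not crossed, a strand has at most one owner. Since shifts are automorphisms, the owner of a ground PRV does not depend on time. Order the constants arbitrarily, and form the following units, listing their members consistently under renaming:

- All nullary PRVs form one unit, in its own bin.
- The unary PRVs of $x$ form a unit $[x]$, in its own bin.
- The persistent PRVs on $\{x,y\}$ owned by $x$ form a unit $[x;y]$. Its bin is given by $x$ and the group of $y$.
- For $x<y$, the persistent PRVs on $\{x,y\}$ without an owner form a unit $[xy]$. Its bin is given by the groups of $x$ and $y$.

The binary variables of any factor lie in one strand. Hence, at a given step, the product of the factors meeting $[x;y]$ depends only on the types of $[x;y]$, $[x]$, and the nullary unit. By symmetry, it is the same function throughout the bin. Likewise, the product of the factors meeting $[xy]$ is a common function of its type and the nullary type. All other factors of $F_t$ and $F'_t$ involve only units with their own bins. The scheme is therefore valid. It has $O(n)$ bins and thus $2^{O(n\log n)}$ profiles.

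**Flat models.** Split the PRV names into the connected parts induced by shared parfactors. The parts are independent, so we treat them separately.

First, suppose that all unary PRVs of a part are coupled. By flatness, no infinite strand of the part has an owner. Use the previous scheme, but place all units $[x]$ of one group in a common bin. Factors with persistent variables do not involve these units and are handled as before. The product of the remaining factors of $F_t$, or of $F'_t$, is a function of nullary and unary variables that is invariant under permutations within groups. It therefore depends only on the profile. There are $O(1)$ bins and $n^{O(1)}$ profiles.

Second, suppose that the part has a unary PRV $U$ that is not coupled. By transitivity, each variable of the part is connected in $\Gamma$ to some $U_t(x)$. All variables of that component mention $x$, so $x$ is unique. Call it the *root* of the variable. Roots are invariant under shifts and commute with permutations of constants.

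The part thus splits into one independent temporal model per root. With $x$ fixed, the unary PRVs of its model become nullary, and its binary PRVs become unary over the other constants. There are no persistent PRVs, so the scheme with one bin per group is valid. We run (3) for each of the $O(n)$ roots and multiply the results. ∎

Theorems 4 and 6 together give our main result.

**Theorem 7 (Trichotomy).** *Every two-variable temporal structure satisfies exactly one of the following.*

1. *It is flat, and all its models have filters of cost $n^{O(1)}$.*
2. *It is nested, all its models have filters of cost $2^{O(n\log n)}$, and some model requires size $2^{\Omega(n\log n)}$.*
3. *It is crossed, all its models have filters of cost $2^{O(n^2)}$, and some model requires size $2^{\Omega(n^2)}$.*

*In particular, a subclass of $FO^2$ defined by its structures has a complete temporal algorithm if and only if all these structures are flat.*

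The theorem classifies structures. Particular ranges and potentials may still make a nested or crossed model easy. The hard models use zero potentials and non-Boolean ranges, both of which are allowed in [8].

## 5 Complexity

We first account for all query types and for the length of the numbers. We then compare with unrolling and with propositional inference.

### 5.1 LDJT⁺ Complexity

**Theorem 8.** *On a flat model, LDJT⁺ processes $T\ge1$ steps and $q$ queries of lag at most $k$ with*
$$\big(T+q(k+1)\big)\cdot n^{O(1)}$$
*arithmetic operations. For rational potentials, its bit complexity is polynomial in $n,T,q$, and $k$.*

*Proof.* The forward pass costs $n^{O(1)}$ per step by Theorem 6. For a hindsight query about slice $\pi$, restart from the stored message $\mu_{\pi-1}$, add the queried event, and repeat at most $k+1$ steps. For a prediction query, continue for at most $k$ steps without evidence.

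Rational potentials can be scaled to integers without changing any probability. Each table entry is then a sum of $2^{O(n^2(T+k))}$ products of $O(n^2(T+k))$ potentials, so it has polynomially many bits. The same holds for the factorials in (3). ∎

### 5.2 LJT Comparison

For a fixed horizon, LVE and LJT on the unrolled model run in time polynomial in $n$ [8]. Such algorithms are not filters, so Theorem 4 does not apply to them. The next result shows that they meet the same boundary when the horizon is part of the input. Here, $\#\mathrm P_1$ is the class of #P functions with unary input [19].

**Theorem 9.** *Every structure that is not flat has a fixed model with integer potentials for which filtering is #P-hard, given uniform evidence and $n,T$ in unary. Approximating the answer within total variation distance $1/5$ is NP-hard. The structure also has a fixed model for which filtering without evidence is $\#\mathrm P_1$-hard.*

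*Proof.* Take a nondeterministic multi-tape machine that runs for at most $\gamma N$ steps on inputs of length $N$, where $\gamma$ is a fixed integer. By padding, we may choose it so that its accepting runs count the satisfying assignments of a formula. For the last claim, we instead pad a $\#\mathrm P_1$-complete function, which exists by [1, Thm. 3.1], and use a one-letter input alphabet.

**Encoding runs.** Encode a run as a global word $u$ with $\gamma N$ lines of length $N+3$. Every letter has a *top* and a *bottom* symbol. The tops of a line spell the configuration before one step, and the bottoms spell the configuration after it. Tapes occupy parallel tracks, with end markers around the input and $\gamma$ cells of each work tape per letter. The last letter of a line has a separator as both top and bottom, and also names the transition used.

A halted machine idles deterministically. An extra track holds a clock that advances by one input cell every $\gamma$ steps. The letters of the first line are flagged.

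A finite automaton reading $(e,u)$ can check that

- each line is a legal step, and exactly the first line is flagged;
- the first line starts from the initial configuration for the input spelled by $e$ before its blank padding, or for any unary input in the unary case;
- the last line ends in an accepting configuration, and the clock leaves the input in exactly that line.

Let $\mathcal L$ be this regular language. For $(e,u)\in\mathcal L$, let $d$ be the number of flagged letters. Call position $i$ *good* if it is flagged or if the top of $u_i$ equals the bottom of $u_{i-d}$. Let $g(u)$ be the number of good positions.

If all positions are good, the separators occur exactly at the multiples of $d$, and consecutive lines fit together. The length of $u$ is then $H=\gamma N(N+3)$, which determines $N$. For this $H$, the words with $g(u)=H$ correspond bijectively to the accepting runs.

**Checking the positions.** Let $f_1$ vanish outside $\mathcal L$. Inside $\mathcal L$, allow two kinds of row word.

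1. The word $v$ marks a single flagged position. Its weight is $H^2$.
2. The word $v$ marks an interval $j+1,\dots,i$, where $1\le j<i$, position $i$ is not flagged, and the top of $u_i$ equals the bottom of $u_j$. With $l=i-j$, its weight is
$$\big(l+(H-d)\big)\big((H-l)+d\big)=H^2-(l-d)^2.$$

The conditions are regular, and $H,l,d,H-l,H-d$ are letter counts. Hence, $f_1$ is a series. Exactly $g(u)$ row words have weight $H^2$. At most $H^2$ others have positive weight, and each weighs at most $H^2-1$. Therefore,
$$\sum_v f_1(e,u,v)^m=H^{2m}\big(g(u)+\varepsilon_u\big),\qquad 0\le\varepsilon_u\le H^2(1-H^{-2})^m.$$

Let $f_0$ be $H^2$ if $u$ consists of default letters and $v$ marks a single position, and zero otherwise. By (1),
$$\frac{Z_{f_1}(e)}{Z_{f_0}(e)}=\sum_{u:\,(e,u)\in\mathcal L}\Big(\frac{g(u)+\varepsilon_u}{H}\Big)^n.\tag{4}$$

Set $n=H^4$, so that $\varepsilon_u\le H^2\exp(1-H^2)$. A term with $g(u)=H$ lies between $1$ and $1+O(H^5\exp(-H^2))$. For large $H$, any other term is at most
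$$\big(1-\tfrac1{2H}\big)^n\le\exp(-H^3/2).$$
There are $2^{O(H)}$ terms. Thus, (4) equals the number of accepting runs plus a non-negative $o(1)$ error.

By Lemma 2, one filtering query with $n=H^4$ and $T=\tau(H+1)$ yields (4), and rounding recovers the count. Finitely many short inputs are handled by a table. In the unary case, no evidence is needed.

Finally, in the model with evidence, $P(Q_T\in S_1\mid E_{0:T})$ is $o(1)$ for unsatisfiable formulas and at least $1/2$ for satisfiable ones. An error of $1/5$ still separates the two cases. ∎

Unless $\mathrm{FP}=\#\mathrm P$, the flat structures are therefore exactly those whose rational models all admit inference in time polynomial in $n$ and $T$, by any algorithm.

### 5.3 Interface Algorithm Comparison

The interface algorithm keeps a table over at most $O(n^2)$ ground variables, so it costs $2^{O(n^2)}$ per step. Theorem 7 states how much lifting can save. For flat structures, the cost becomes polynomial. For nested structures, the exponent drops to order $n\log n$, and in the worst case no further.

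For crossed structures, which include the structure of Example 1, lifting saves at most a constant factor in the exponent in the worst case. Gehrke [8] proposes to make LDJT complete for $FO^2$ by generalising counting. Theorem 4 rules this out for every operator built from the operations of Definition 1.

## 6 Conclusion

We extend completeness of lifted temporal inference from $TFO^2$ to the flat models and prove that no further two-variable structure can be added. The obstacle is a binary variable that persists over time and shares a factor with a coupled unary variable. Depending on whether its strand touches one or both of its constants, the optimal worst-case cost per step is $2^{\Theta(n\log n)}$ or $2^{\Theta(n^2)}$.

Next steps include classifying models with Boolean ranges or strictly positive potentials, and finding conditions under which nested and crossed models admit approximate filters with guarantees.
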